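# A Sharp Depth–Gain Law for Inter-Simplicial Locality in tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial complex convolutional neural network (SCCNN) can connect nodes to $K$-simplices once it has $K$ layers. We determine how strong this connection can be for the bias-free, orientation equivariant $\tanh$ network with input on the nodes only. Let $L$ be the depth, $\beta$ the input norm, and $\Lambda$ the product of the layer norms, each counted as at least one. Set $R=(L\ln(1+\Lambda\beta/\sqrt L))^{1/2}$. On every weighted complex, and for every width and filter order, the output decays doubly exponentially beyond order $10R+6$. Conversely, we construct weighted complexes and networks that carry a large signal to order $\min\{R/40,L/800\}$. For nonexpansive layers and a unit input, the depth needed to deliver constant norm to order $K$ is therefore $\Theta(K^4)$ on the most favorable complex. On unweighted complete complexes of large order, no depth suffices.

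## 1. Introduction

Simplicial complexes (SCs) describe data on nodes, edges, triangles and larger groups. A main reason to learn on them is that data of one order can inform predictions at another. Linear simplicial filters move information by at most one order, because a boundary has no boundary (Schaub et al., 2021; Isufi & Yang, 2022). Any longer passage relies on the nonlinearity.

Yang & Isufi (2023) introduced the SCCNN and established three properties that bear on this passage. Its inter-simplicial locality covers an SC of order $K$ when there are $L\ge K$ layers. It is orientation equivariant when the nonlinearity is odd, as $\tanh$ is. Finally, it obeys a stability bound that grows with the amplification of the layers. One would like to strengthen the first property while keeping the other two, so that about $K$ weakly amplifying layers deliver a sizable signal to order $K$.

We show that this is impossible for $\tanh$ networks with node input, and we find the best possible replacement up to constant factors.

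1) *Spectral analysis:* For any depth and weights, the output on $k$-simplices vanishes to order at least $3^{k-1}$ at the zero input. This order is attained on every unweighted SC that contains a $k$-simplex.

2) *Limit of locality:* With $R$ as in the abstract, the output on order $k\ge 10R+6$ has norm at most $\exp(-3^{k-10R-6})$.

3) *Matching construction:* On suitable weighted SCs, filters of order seven reach every order up to $\min\{R/40,L/800\}$. This gives the quartic depth law for nonexpansive layers and unit inputs.

4) *Further limits:* For unit data and $L\ll K^4$, gradient flow from a nonexpansive initialization needs doubly exponential time to produce a signal on order $K$. On unweighted complete SCs, the output is at most $2\Lambda\beta e^{-\sqrt K/26}$ at every depth.

## 2. Background

**Simplicial Complex.** An SC of order $K$ is a finite family of nonempty vertex sets, closed under taking nonempty subsets, whose largest members have $K+1$ vertices. Its $N_k$ members with $k+1$ vertices are the $k$-simplices. We orient them by a fixed vertex order.

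**Algebraic Representations.** Let $B_k$ be the signed incidence matrix between orders $k-1$ and $k$. Let $M_k$ be a positive diagonal matrix of simplex weights, with $M_k=I$ in the unweighted case. We put

$$
D_k=M_{k+1}^{1/2}B_{k+1}^\top M_k^{-1/2},\qquad L_{k,\mathrm d}=D_{k-1}D_{k-1}^\top,\qquad L_{k,\mathrm u}=D_k^\top D_k,
$$

with $D_{-1}=D_K=0$. These are the symmetric weighted Laplacians of Yang & Isufi (2023, App. E.1). We have $D_{k+1}D_k=0$.

**Simplicial Signals.** A signal is a tuple $x=(x_0,\dots,x_K)$ with $x_k\in\mathbb R^{N_k\times F}$. We use the Euclidean norm of all entries for signals, and the induced norm for operators. Let $Q_k$ be the orthogonal projection onto the curl space $\operatorname{im}D_k^\top$. Its kernel $\ker D_k$ is the sum of the gradient and harmonic spaces (Lim, 2020).

## 3. SCCNNs

Layer $l$ of a multi-feature SCCNN computes $x^l=\sigma(A_lx^{l-1})$. The function $\sigma$ acts entrywise, and

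$$
(A_lx)_k=\sum_{t=0}^{T}L_{k,\mathrm d}^t\big(D_{k-1}x_{k-1}W^{\prime l}_{k,\mathrm d,t}+x_kW^l_{k,\mathrm d,t}\big)+\sum_{t=0}^{T}L_{k,\mathrm u}^t\big(x_kW^l_{k,\mathrm u,t}+D_k^\top x_{k+1}W^{\prime l}_{k,\mathrm u,t}\big). \tag{1}
$$

The filter order $T$, the widths and the weight matrices are arbitrary. As in the original model, there are no biases. The Laplacians and projections all come from one family $D_k$. Normalizations that lack this property are outside our scope.

**Gain.** We say that an $L$-layer SCCNN has *gain at most* $\Lambda$ if

$$
\prod_{l=1}^L\max\{1,\|A_l\|\}\le\Lambda .
$$

It is *nonexpansive* if this holds with $\Lambda=1$. Under the assumptions of the stability theorem of Yang & Isufi (2023, Thm. 6.7), one may take $\Lambda=\|Z\|^L$, where $Z$ is their tridiagonal propagation matrix.

**Assumption 3.1.** The input satisfies $\|x^0_0\|\le\beta$ and $x^0_k=0$ for $k\ge1$.

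**Assumption 3.2.** The function $\sigma$ is odd, and $0\le s-\sigma(s)\le\min\{s,s^3/3\}$ for $s\ge0$.

Both $\tanh$ and $\arctan$ satisfy Assumption 3.2. Throughout, we write

$$
\Gamma=\Lambda\beta,\qquad R=\sqrt{L\ln\big(1+\Gamma/\sqrt L\big)} .
$$

### 3.1. Related Works

**NNs on SCs.** Extended simplicial locality was introduced by Schaub et al. (2021). Odd nonlinearities were proposed for orientation equivariance by Roddenberry et al. (2021) and Bodnar et al. (2021). The closest work is Yang & Isufi (2023), continued in Yang et al. (2025). It explains extended locality through spillage between Hodge subspaces, and we quantify that mechanism.

**Propagation Bounds.** Einizade et al. (2025) study stability and over-smoothing of simplicial networks. Taha et al. (2025) bound the sensitivity between simplices by powers of an influence matrix. Liao et al. (2026) study spectral concentration and the effect of nonlinear leakage on it. To our knowledge, earlier work gives neither a doubly exponential decay across orders nor the depth law proved here.

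**Norm-Constrained Networks.** Anil et al. (2019) showed that monotone entrywise activations must give up gradient norm in order to act nonlinearly. A recent preprint (arXiv:2612.49038) gives depth bounds for approximating signed distance functions with such activations. Our bounds rest on a related cost, which is paid each time a signal passes from a gradient space to a curl space.

**Techniques.** The upper bound adapts the exponential weights of Gaffney (1959) and Davies (1992), and the energy method for finite propagation speed in degenerate diffusion (Antontsev et al., 2002). The construction borrows two ideas from physics: steering a state by many small projections (Aharonov & Vardi, 1980), and transfer between weakly coupled resonant modes (Wójcik et al., 2005).

## 4. Spectral Analysis

We regroup the Hodge subspaces into mutually orthogonal *levels*

$$
\mathcal V_j=\operatorname{im}Q_{j-1}\oplus\ker Q_j,\qquad j=0,\dots,K,
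$$

with $Q_{-1}=0$. Level $j$ joins the curl space of order $j-1$ to the gradient and harmonic spaces of order $j$. A $k$-simplicial signal thus lies in $\mathcal V_k\oplus\mathcal V_{k+1}$.

**Lemma 4.1.** *Every operator of the form (1) maps each level into itself.*

Only the residual $y-\sigma(y)$ can therefore change the level. Under Assumption 3.2, this residual is at most cubic, and the cubes compound.

**Proposition 4.2 (Vanishing Order).** *Under Assumptions 3.1 and 3.2, every SCCNN of gain at most $\Lambda$ satisfies, for $k\ge1$,*

$$
\|x^L_k\|\le\sqrt{3/L}\,\big(\Gamma\sqrt{L/3}\big)^{3^{k-1}} .
$$

*On every unweighted SC with a $k$-simplex, there are a single-feature $\tanh$ SCCNN of depth $k$ and a node signal $x$ such that the input $tx$ gives $\|x_k^k\|=\Theta(t^{3^{k-1}})$ as $t\downarrow0$.*

See Appendix A for both proofs. The second statement confirms that depth $k$ gives a nonzero dependence on the nodes. The first is informative only when $\Gamma<\sqrt{3/L}$. For larger inputs, small residuals can accumulate over many layers, and we must also account for the energy that the nonlinearity removes.

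## 5. Locality Analysis

**Theorem 5.1 (Limit of Locality).** *Consider an $L$-layer SCCNN of gain at most $\Lambda$ on any weighted SC. Under Assumptions 3.1 and 3.2,*

$$
\|x_k^L\|\le L^{-1/2}\exp\big(-3^{\,k-10R-6}\big)\qquad\text{for all }k\ge10R+6 .
$$

The proof is in Appendix B. The bound does not depend on the size of the SC, its weights, the width or the filter order. The next theorem shows that its threshold is optimal up to a constant factor, given that no signal can pass order $L$.

**Theorem 5.2 (Attainment).** *Let $\Lambda\ge1$ and $\beta>0$, and let $K,L$ be integers with $1\le K\le\min\{R/40,L/800\}$. There are a weighted SC of order $K$, a node input of norm $\beta$, and an $L$-layer $\tanh$ SCCNN with $T=7$ and gain at most $\Lambda$ such that*

$$
\|x_K^L\|\ge\tfrac34\min\{\Gamma,\sqrt L\} .
$$

The proof is in Appendix C. The SC and the width depend on $K$, $L$ and $\Gamma$. The filter coefficients are large, and only the operator norms of the layers are controlled.

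The construction shows where the exponent four comes from. It spreads a unit signal so thinly that $\tanh$ is nearly linear on it, except at one entry of size $s$. Each layer then turns the signal from gradient towards curl by an angle of order $s^3$, and removes energy of order $s^4$. Crossing one order takes about $s^{-3}$ layers and costs energy about $s$. Crossing $K$ orders requires $s\approx1/K$, and hence about $K^4$ layers.

**Corollary 5.3 (Depth and Gain).** *Let $\sigma=\tanh$, and let Assumption 3.1 hold.*

*i) For $\Lambda=\beta=1$, the least depth at which some SCCNN on some weighted SC achieves $\|x_K^L\|\ge1/2$ is $\Theta(K^4)$. If $K\ge12$ and $L\le(K/20)^4$, every such network has $\|x_K^L\|\le\exp(-3^{K/2-6})$.*

*ii) For $K\ge6$, an output with $\|x_K^L\|\ge1/2$ requires $\Lambda\beta\ge\sqrt L\,\big(e^{(K-6)^2/(100L)}-1\big)$.*

Thus, for unit inputs, depth proportional to $K$ forces a gain exponential in $K$. One might hope that unconstrained training finds the necessary gain. From a nonexpansive start, this takes very long.

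**Corollary 5.4 (Training Time).** *Let $\sigma=\tanh$, $\|D_k\|\le1$ for all $k$, and $K\ge17L^{1/4}+6$. Take finitely many node inputs and order-$K$ targets, all of norm at most one. Run gradient flow in all weights on the mean of $\frac12\|x_K^L-\mathrm{target}\|^2$, starting from a nonexpansive SCCNN. Put $\delta=\exp(-3^{K-17L^{1/4}-6})$. Then all order-$K$ outputs have norm at most $\delta$ until time $1/(12L(T+1)\delta)$.*

Theorem 5.2 uses a specially chosen SC. On a fixed SC, there is also an obstruction that does not depend on the depth.

**Theorem 5.5 (Fixed Complexes).** *Let $\sigma=\tanh$, let Assumption 3.1 hold, and put $\chi_j=\max\{1,\|Q_j\|_{\ell_4\to\ell_4}\}$. At every depth, an SCCNN of gain at most $\Lambda$ satisfies*

$$
\|x_k^L\|^2\le\Gamma^2\prod_{j=1}^{k-1}\Big(1+\frac1{25\chi_j}\Big)^{-1},\qquad 1\le k\le K .
$$

*On the unweighted complete SC of order $K$, with any number of nodes, this gives $\|x_k^L\|\le2\Gamma e^{-\sqrt k/26}$.*

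The last three results are proved in Appendix D.

## 6. Conclusion

For $\tanh$ SCCNNs with node input, we determined up to constant factors how many orders a signal can cross on the most favorable weighted SC. The answer is $\min\{L,R\}$, and the decay beyond it is doubly exponential. Extended locality at depth $K$ therefore cannot be made quantitative without a large gain or a large input.

The constants are not optimized, and Proposition 4.2 is the more relevant bound at small orders. The results do not cover ReLU, biases, or inputs on the intermediate orders. We leave open whether unweighted SCs can attain Theorem 5.2, and whether $\sqrt k$ is the true exponent on complete SCs.

---

# Supplementary Material

## A. Spectral Analysis

### A.1. Proof of Lemma 4.1

The operator $D_k$ vanishes on $\ker Q_k$, and it maps $\operatorname{im}Q_k$ into $\operatorname{im}D_k\subseteq\ker Q_{k+1}$. Extended by zero on the other orders, it therefore preserves each level. The levels form an orthogonal decomposition, so $D_k^\top$ preserves them too. The same holds for restriction to one order and for mixing of features. Every operator (1) is a sum of products of these maps. ∎

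### A.2. Normalization

Let $\lambda_l=\max\{1,\|A_l\|\}$ and $c_l=\prod_{i>l}\lambda_i\ge1$. The signals $\tilde x^l=c_lx^l$ satisfy

$$
\tilde x^l=\sigma_l\big((A_l/\lambda_l)\tilde x^{l-1}\big),\qquad\sigma_l(s)=c_l\,\sigma(s/c_l).
$$

Each $\sigma_l$ satisfies Assumption 3.2. Moreover, $\tilde x^L=x^L$ and $\|\tilde x^0\|\le\Gamma$. In proving upper bounds, we may thus drop the tildes and assume

$$
y^l=A_lx^{l-1},\qquad x^l=\sigma_l(y^l),\qquad\|A_l\|\le1,\qquad\|x^0\|\le\Gamma .
$$

We write $r^l=y^l-x^l$ for the residual. A subscript $\ge j$ on a signal keeps the *orders* at least $j$, while $P_j$ and $P_{\ge j}$ project onto *level* $j$ and the levels at least $j$. Quantities indexed beyond $K$ are zero. By Lemma 4.1,

$$
\|y^l_{\ge j}\|\le\|P_{\ge j}y^l\|\le\|P_{\ge j}x^{l-1}\|. \tag{A.1}
$$

By Assumption 3.1, $P_{\ge2}x^0=0$.

### A.3. Proof of Proposition 4.2

**1. Upper bound.** Put $a_j=\max_l\|P_{\ge j}x^l\|$ and $z_j=a_j\sqrt{L/3}$. The levels at least $j+1$ involve only orders at least $j$. Hence (A.1) gives

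$$
\|P_{\ge j+1}x^l\|\le\|P_{\ge j+1}x^{l-1}\|+\|r^l_{\ge j}\|,\qquad\|r^l_{\ge j}\|\le\tfrac13\|y^l_{\ge j}\|^3\le\tfrac13a_j^3 .
$$

For $j\ge1$, summing over the layers yields $a_{j+1}\le La_j^3/3$, that is,

$$
z_{j+1}\le z_j^3 . \tag{A.2}
$$

The bound follows from $a_1\le\Gamma$ and $\|x_k^L\|\le a_k$.

**2. Attainment.** Take the network with $y_1=D_0(tx)$, $y_{j+1}=D_j\tanh(y_j)$ and output $\tanh(y_k)$. Since $D_jy_j=0$, we have $y_{j+1}=D_j(\tanh y_j-y_j)$. Define polynomials

$$
f_1(\xi_0,\xi_1)=\xi_1-\xi_0,\qquad f_{j+1}(\xi_0,\dots,\xi_{j+1})=\sum_{i=0}^{j+1}(-1)^if_j(\xi_0,\dots,\widehat{\xi_i},\dots,\xi_{j+1})^3 .
$$

By induction, on a $j$-simplex whose nodes carry the values $\xi_0,\dots,\xi_j$ of $x$, the entry of $y_j$ is

$$
C_j\,t^{3^{j-1}}f_j(\xi_0,\dots,\xi_j)+o\big(t^{3^{j-1}}\big),\qquad C_j\ne0 .
$$

It remains to show that $f_j\not\equiv0$. We claim that for $j\ge2$, the polynomial $f_j$ has positive degree in $\xi_0$, and that its leading coefficient is a nonzero multiple of $f_{j-1}(\xi_1,\dots,\xi_j)$.

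For $j=2$, the leading term is $-3\xi_0^2f_1(\xi_1,\xi_2)$. Suppose that $f_j$ has leading term $C\xi_0^ef_{j-1}$ with $e>0$. The term $i=0$ of $f_{j+1}$ does not involve $\xi_0$. The remaining terms give $\xi_0^{3e}$ the coefficient $-C^3f_j(\xi_1,\dots,\xi_{j+1})$, which is nonzero. This proves the claim. Any $x$ with $f_k\ne0$ on some $k$-simplex now works. ∎

## B. Proof of Theorem 5.1

### B.1. Step I: Energy Balance

We use the normalization of Appendix A.2. Define the *dissipation* and the *flux* on order $k$ by

$$
d_k^l=\|y_k^l\|^2-\|x_k^l\|^2,\qquad\phi_k^l=\|Q_kx_k^l\|^2-\|Q_ky_k^l\|^2 .
$$

**1. Residuals cost energy.** Consider one entry $y$ with residual $r$. By Assumption 3.2, the two have the same sign, and $|r|\le\min\{|y|,|y|^3/3\}$. The entry therefore dissipates

$$
r(2y-r)\ge|y||r|\ge\max\{r^2,\,3^{1/3}|r|^{4/3}\}.
$$

We sum over entries and use $\|r\|_2\le\|r\|_{4/3}$ to obtain

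$$
\|r_k^l\|^2\le d_k^l,\qquad\|r^l_{\ge j}\|\le3^{-1/4}\Big(\sum_{k\ge j}d_k^l\Big)^{3/4}. \tag{B.1}
$$

**2. Flux requires residuals.** The matrix $J=2Q_k-I$ is symmetric and orthogonal, and $\|x_k^l\|\le\|y_k^l\|$. Thus

$$
\phi_k^l=-\tfrac12d_k^l-\tfrac12\big\langle J(x_k^l+y_k^l),r_k^l\big\rangle\le\|y_k^l\|\,\|r_k^l\| . \tag{B.2}
$$

**3. Weighted energy.** For a nonnegative, nondecreasing sequence $w$, put

$$
E_w(x)=\sum_jw_j\|P_jx\|^2=\sum_k\Big(w_k\|x_k\|^2+(w_{k+1}-w_k)\|Q_kx_k\|^2\Big).
$$

Lemma 4.1 gives $E_w(y^l)\le E_w(x^{l-1})$. The second expression for $E_w$ then gives

$$
E_w(x^l)+\sum_kw_kd_k^l\le E_w(x^{l-1})+\sum_k(w_{k+1}-w_k)\phi_k^l . \tag{B.3}
$$

### B.2. Step II: Two Tail Estimates

We measure the energy that is present at levels at least $j$, together with the energy already dissipated at orders at least $j$:

$$
m_j=\max_{0\le l\le L}\Big\{\|P_{\ge j}x^l\|^2+\sum_{i=1}^l\sum_{k\ge j}d_k^i\Big\},\qquad u_j=\frac L3\,m_j .
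$$

Both sequences are nonincreasing, and $z_j^2\le u_j$.

**1. A Gaussian estimate.** We claim that

$$
m_{1+n}\le2\Gamma^2e^{-n^2/(5L)}\qquad(n\ge0). \tag{B.4}
$$

The signals $x^l$ and $y^l$ vanish on orders above $l$, so $m_{1+n}=0$ for $n>L$. For $n\le L$, take $t=(n\ln2)/L\le1$, and set $w_0=1$ and $w_k=(1+t)^{k-1}$ for $k\ge1$. By (B.1) and (B.2),

$$
(w_{k+1}-w_k)\phi_k^l\le t\,w_k\|y_k^l\|\sqrt{d_k^l}\le\tfrac12w_kd_k^l+\tfrac12t^2w_k\|y_k^l\|^2 .
$$

Since $\sum_kw_k\|y_k^l\|^2\le E_w(x^{l-1})$, inequality (B.3) becomes

$$
E_w(x^l)+\tfrac12\sum_kw_kd_k^l\le(1+t^2/2)\,E_w(x^{l-1}).
$$

We iterate from $E_w(x^0)\le\Gamma^2$, keeping the dissipation terms. This gives $\frac12(1+t)^nm_{1+n}\le e^{t^2L/2}\Gamma^2$. Now (B.4) follows from $1+t\ge2^t$ and $(\ln2)^2/2>1/5$.

**2. A superlinear estimate.** We claim that

$$
\sum_{k>j}u_k\le u_j^{5/4}\qquad(j\ge1). \tag{B.5}
$$

Fix $k\ge1$, and let $w$ be the indicator of $\{k+1,k+2,\dots\}$. Then $E_w(x^0)=0$. Summing (B.3) over the layers and using (B.2) gives

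$$
m_{k+1}\le\sum_{l=1}^L\|y_k^l\|\,\|r_k^l\|.
$$

We sum this over $k\ge j$. We then apply Cauchy–Schwarz in $k$, the bounds (A.1) and (B.1), and Hölder's inequality in $l$:

$$
\sum_{k>j}m_k\le\sum_l\|y^l_{\ge j}\|\,\|r^l_{\ge j}\|\le3^{-1/4}m_j^{1/2}\sum_l\Big(\sum_{k\ge j}d_k^l\Big)^{3/4}\le(L/3)^{1/4}m_j^{5/4}.
$$

Multiplying by $L/3$ proves (B.5).

### B.3. Step III: Combining the Estimates

Put $b=\Gamma/\sqrt L$ and $j=1+\lceil\sqrt{10}\,R\rceil$. By (B.4) and $b/(1+b)\le\ln(1+b)$,

$$
u_j\le\frac{2L^2}3\,\frac{b^2}{(1+b)^2}\le\frac23R^4 .
$$

Let $s_i=(\sum_{k>i}u_k)^{1/5}$, which is nonincreasing in $i$. Inequality (B.5) states that $u_i\ge s_i^4$. It follows that $s_j\le0.91R$, and that $s_{i-1}^5=s_i^5+u_i\ge s_i^5+s_i^4$. Whenever $s_i\ge1$, concavity of $v\mapsto(1+v)^{1/5}$ on $[0,1]$ gives

$$
s_{i-1}\ge s_i(1+1/s_i)^{1/5}\ge s_i+2^{1/5}-1\ge s_i+\tfrac17 .
$$

Take $i=j+\lfloor6.4R\rfloor$. If $s_i\ge1$, then $s_j\ge1+\lfloor6.4R\rfloor/7>0.91R$, a contradiction. Hence $s_i<1$, and monotonicity of $u$ gives $u_{i+3}<1/3$.

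The index $j_*=i+3$ therefore satisfies $j_*\le10R+5$ and $z_{j_*}\le3^{-1/2}$. For $k=j_*+h$ with $h\ge1$, the recursion (A.2) yields

$$
\|x_k^L\|\le\sqrt{3/L}\;z_k\le L^{-1/2}\,3^{-(3^h-1)/2}\le L^{-1/2}\exp(-3^{h-1}).
$$

If $k\ge10R+6$, then $h-1\ge k-10R-6\ge0$, which proves the theorem. ∎

## C. Proof of Theorem 5.2

Write $\eta(s)=s-\tanh s$. We use the bound

$$
\eta(s)\ge\tfrac15\min\{s,s^3\}\qquad(s\ge0). \tag{C.1}
$$

On $[0,1]$, it follows from $\eta(s)\ge s^3/3-2s^5/15$. For $s\ge1$, it follows because $\eta(s)/s$ is increasing.

**Lemma C.1.** *Let $0<\theta\le1/20$ and $a_*=\Gamma e^{-5\theta K}$. Suppose that*

$$
L\ge17K\max\{\theta^{-1},\,\theta^{-3}a_*^{-2}\}. \tag{C.2}
$$

*Then there are a weighted SC of order $K$, a node input of norm $\beta$, and an $L$-layer $\tanh$ SCCNN with $T=7$ and gain at most $\Lambda$, such that $\|x_K^L\|\ge a_*$.*

We prove the lemma in Steps I–III and choose $\theta$ in Step IV.

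### C.1. Step I: The Complex

Fix an integer $n\ge1$ and a number $\epsilon>0$. The vertices, in order, are

$$
p<q_1<\dots<q_n<1<\dots<K .
$$

The simplices are the nonempty sets with at most $K+1$ vertices of the forms $S$, $pS$, $q_iS$ and $pq_iS$. Here $S\subseteq\{1,\dots,K\}$, and juxtaposition denotes union. Their weights are $\epsilon^{2|S|}$ times, respectively,

$$
1,\qquad\alpha_S^2,\qquad\gamma_S^2/n,\qquad\alpha_S^2\gamma_S^2/n .
$$

For the initial segments $S_k=\{1,\dots,k\}$, $0\le k\le K$, we abbreviate the parameters as $(\alpha_k,\gamma_k)$. We set them to $(3/5,4/5)$ for even $k$ and to $(4/5,3/5)$ for odd $k$. For all other $S$, we set $(\alpha_S,\gamma_S)=(3/5,\sqrt7/5)$.

With these weights, $D_k=D_k^0+\epsilon D_k^1$, where neither matrix depends on $\epsilon$. The matrix $D^0$ adds $p$ or some $q_i$, and $D^1$ adds a numbered vertex. Let $[\cdot]$ denote the indicator signal of a simplex, and put

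$$
[\bar qS]=n^{-1/2}\sum_i[q_iS],\qquad[p\bar qS]=n^{-1/2}\sum_i[pq_iS].
$$

On simplices of order below $K$,

$$
D^0[S]=\alpha_S[pS]+\gamma_S[\bar qS],\qquad D^0[pS]=-\gamma_S[p\bar qS],\qquad D^0[q_iS]=\alpha_S[pq_iS],\qquad D^0[pq_iS]=0 .
$$

The nonzero squared singular values of $D^0$ are therefore of two kinds:

- $\alpha_S^2+\gamma_S^2$, on the vectors $[S]$ and $\gamma_S[pS]-\alpha_S[\bar qS]$;
- $\alpha_S^2$, on the combinations of the $[q_iS]$ whose coefficients sum to zero.

Hence the Laplacians $L^0_{k,\mathrm d}$ and $L^0_{k,\mathrm u}$ formed from $D^0$ have spectrum in $\{0,\frac9{25},\frac{16}{25},1\}$.

Define the orthonormal $k$-simplicial signals

$$
g_k=\alpha_k[pS_k]+\gamma_k[\bar qS_k],\qquad c_k=\gamma_k[pS_k]-\alpha_k[\bar qS_k].
$$

For $0\le k<K$, the eigenspace of $L^0_{k,\mathrm u}$ for the eigenvalue one is spanned by $c_k$ and $[S_{k+1}]$. Moreover, $D^0[S_{k+1}]=g_{k+1}$, so $g_{k+1}$ is an eigenvector of $L^0_{k+1,\mathrm d}$ for the eigenvalue one.

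### C.2. Step II: Two Linear Layers

Call a linear map *available* if it is the limit, as $\epsilon\to0$ with $n$ fixed, of operators (1) with $T=7$ and norm at most one. Any limit of operators (1) with $T=7$ that has norm at most one is available, since we may divide each operator by the maximum of one and its norm. Put

$$
h(\lambda)=\prod_{\mu\in\{0,\,9/25,\,16/25\}}\Big(\frac{\lambda-\mu}{1-\mu}\Big)^2,\qquad f(\lambda)=(\lambda-1)h(\lambda).
$$

**1. Mixing layer.** Let $1\le k<K$, and let $U,V$ be orthogonal matrices. Consider

$$
x_k\mapsto h(L_{k,\mathrm d})\,x_kU^\top+h(L_{k,\mathrm u})\,x_kV^\top .
$$

The two filters converge to the eigenprojections of $L^0_{k,\mathrm d}$ and $L^0_{k,\mathrm u}$ for the eigenvalue one. These have orthogonal ranges, so the limit has norm at most one and is available. For feature vectors $\xi$ and $\zeta$, it acts by

$$
g_k\xi^\top+c_k\zeta^\top\mapsto g_k(U\xi)^\top+c_k(V\zeta)^\top . \tag{C.3}
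$$

**2. Lifting layer.** Let $0\le k<K$. We have $L_{k,\mathrm u}=L^0_{k,\mathrm u}+\epsilon H+O(\epsilon^2)$, where $H=D_k^{0\top}D_k^1+D_k^{1\top}D_k^0$. Let $\Pi_\lambda$ be the eigenprojections of $L^0_{k,\mathrm u}$. For any polynomial $f$, expanding its monomials gives

$$
f(L_{k,\mathrm u})=f(L^0_{k,\mathrm u})+\epsilon\sum_{\lambda,\mu}f[\lambda,\mu]\,\Pi_\lambda H\Pi_\mu+O(\epsilon^2).
$$

Here $f[\lambda,\mu]$ is the divided difference, with $f[\lambda,\lambda]=f'(\lambda)$. Our polynomial $f$ vanishes on the spectrum. So does $f'$, except that $f'(1)=1$. Therefore $f(L_{k,\mathrm u})/\epsilon\to\Pi_1H\Pi_1$.

The matrix $H$ changes $|S|$ by one, so its diagonal entries in the basis $c_k,[S_{k+1}]$ vanish. The signals $D^1[S_{k+1}]$ and $D^0c_k$ have different values of $|S|$ and are thus orthogonal. The off-diagonal entry is therefore

$$
\kappa_k=\langle g_{k+1},D^1c_k\rangle=(-1)^{k+1}\Big(\frac{\alpha_{k+1}^2\gamma_k}{\alpha_k}-\frac{\gamma_{k+1}^2\alpha_k}{\gamma_k}\Big)=\pm\frac7{12}.
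$$

It follows that

$$
\frac{f(L_{k+1,\mathrm d})D_k}{\epsilon\kappa_k}=\frac{D_kf(L_{k,\mathrm u})}{\epsilon\kappa_k}\longrightarrow D_k^0\big([S_{k+1}]c_k^\top+c_k[S_{k+1}]^\top\big). \tag{C.4}
$$

This limit has norm one, sends $c_k$ to $g_{k+1}$, and annihilates $g_k$. It is available, also when combined with an isometry of the features.

### C.3. Step III: The Network

We use $n+1$ features. Let $e=(1,0,\dots,0)^\top$ and $\omega=n^{-1/2}(0,1,\dots,1)^\top$.

We first describe an *ideal trajectory*. It uses the limiting layers (C.3) and (C.4). After a mixing layer on order $k$, it applies $\tanh$ only to the *active entry*, which is feature one of the simplex $pS_k$. After the other layers, it applies no nonlinearity.

**1. Crossing one order.** Suppose that the signal is $a\,g_k\omega^\top$. Write $\alpha=\alpha_k$, $\gamma=\gamma_k$, $s=\theta a$ and $\eta=\eta(s)$. The signal will keep the form $g_k\xi^\top+c_k\zeta^\top$. Put $u=\|\xi\|$ and $v=\|\zeta\|$, so that initially $(u,v)=(a,0)$.

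As long as $\alpha u\ge s$, set

$$
v_1=\min\{v,(\alpha u-s)/\gamma\},\qquad u_1=(s+\gamma v_1)/\alpha .
$$

Then $0\le v_1\le v$ and $s/\alpha\le u_1\le u$. At least one of the equalities $v_1=v$ and $u_1=u$ holds. We use (C.3) to arrange

$$
\xi=u_1e+\sqrt{u^2-u_1^2}\;\omega,\qquad\zeta=-v_1e+\sqrt{v^2-v_1^2}\;\omega .
$$

The active entry now equals $\alpha u_1-\gamma v_1=s$. Applying $\tanh$ to it subtracts

$$
\eta\,[pS_k]e^\top=\eta\,(\alpha g_k+\gamma c_k)e^\top .
$$

Thus $u_1$ becomes $u_1-\alpha\eta\ge0$, and $v_1$ becomes $v_1+\gamma\eta$. So $u$ does not increase, $v$ does not decrease, and $v-u$ increases by at least $3\eta/5$. The energy $u^2+v^2$ decreases by $s^2-\tanh^2s\le2s\eta$.

Since $|v-u|\le a$, the procedure stops after at most $10a/(3\eta)$ layers. At that point $u<5s/3$, and therefore

$$
v^2\ge a^2-\tfrac{20}3as-\tfrac{25}9s^2\ge a^2(1-7\theta)\ge a^2e^{-10\theta},
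$$

where we used $\theta\le1/20$. One lifting layer now produces $v\,g_{k+1}\omega^\top$, with $v\ge ae^{-5\theta}$.

**2. Counting the layers.** The input is $\beta c_0$. The first layer is $\Lambda$ times a lifting layer, and it produces $\Gamma g_1\omega^\top$. After $K-1$ crossings, the signal is a multiple of $g_K\omega^\top$ with norm at least $a_*e^{5\theta}$.

Each crossing starts with $a\ge a_*$. By (C.1), it uses at most $\frac{50}3\max\{\theta^{-1},\theta^{-3}a_*^{-2}\}$ mixing layers. There are also $K$ lifting layers. Since $\theta^{-1}\ge20$, condition (C.2) shows that the total is at most $L$. We fill the remaining depth with identity layers.

**3. The actual network.** In every ideal pre-activation, each non-active entry that is nonzero is one of at least $n$ equal entries. Its magnitude is thus at most $\Gamma/\sqrt n$. Applying $\tanh$ to these entries as well changes the result of one ideal step by at most $\Gamma^3/(3n)$.

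All layers after the first are 1-Lipschitz, so these errors sum to at most $L\Gamma^3/(3n)$. Choose $n$ so that this is less than $a_*(e^{5\theta}-1)$. The $\tanh$ network with the limiting layers then has output norm greater than $a_*$ on order $K$. The output is continuous in the layers, so the same holds for all sufficiently small $\epsilon>0$. The first layer has norm at most $\Lambda$ and the others at most one. This proves Lemma C.1. ∎

### C.4. Step IV: Choice of $\theta$

Let $b=\Gamma/\sqrt L$.

**1. The case $b\le1$.** Take $\theta=1/(20K)$, so that $a_*=\Gamma e^{-1/4}\ge\frac34\Gamma$. We have $R^2\le L$, $R^4\le L\Gamma^2$ and $K\le R/40$. Hence

$$
\frac{17K}\theta=340K^2\le L,\qquad\frac{17K}{\theta^3a_*^2}\le\frac{225000\,K^4}{\Gamma^2}\le L .
$$

**2. The case $b>1$.** Take $\theta=\min\{R/L,1/20\}$. The hypothesis of the theorem says that $K\le\theta L/40$. Thus $5\theta K\le R^2/(8L)$, and

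$$
a_*\ge\sqrt L\;b\,(1+b)^{-1/8}\ge0.9\sqrt L .
$$

Since $R^2\ge L\ln2$ and $L\ge800$, we have $\theta\sqrt L\ge0.8$. It follows that $(\theta a_*)^2\ge1/2$. The right side of (C.2) is then at most $34K/\theta\le L$.

In both cases, Lemma C.1 gives the theorem. ∎

## D. Consequences

### D.1. Proof of Corollary 5.3

By Theorem 5.1, an output of norm at least $1/2$ requires $K<10R+6$. Solving for $\Gamma$ gives ii).

For $\Gamma=1$, we have $\sqrt{\ln2}\,L^{1/4}\le R\le L^{1/4}$. For $K\ge6$, depth $L>((K-6)/10)^4$ is therefore necessary. Depth $L=(50K)^4$ is sufficient by Theorem 5.2. Finally, $L\le(K/20)^4$ implies $10R\le K/2$, and Theorem 5.1 gives the stated decay. ∎

### D.2. Proof of Corollary 5.4

Let $W$ collect all weights, and let $\Delta W^l$ be a change in the weights of layer $l$. Since $\|D_k\|\le1$, applying Cauchy–Schwarz to the four sums in (1) shows that $A_l$ changes by at most $2\sqrt{T+1}\,\|\Delta W^l\|$ in norm.

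Consider the ball of radius $\rho=1/(2\sqrt{L(T+1)})$ around the initial weights. Within it, the changes in the layers sum to at most one, so the gain is at most $e$. Then $10R\le17L^{1/4}$, and Theorem 5.1 bounds every order-$K$ output by $\delta$. The loss therefore varies by at most $2\delta+\delta^2/2\le3\delta$ on the ball.

Along gradient flow, $\int_0^t\|\dot W\|^2$ equals the decrease in the loss. Until the flow leaves the ball,

$$
\|W(t)-W(0)\|^2\le t\int_0^t\|\dot W\|^2\le3t\delta .
$$

It cannot leave before time $\rho^2/(3\delta)=1/(12L(T+1)\delta)$. ∎

### D.3. Proof of Theorem 5.5

**1. Flux is bounded by dissipation.** In the notation of Appendix B, we claim that $\phi_j^l\le25\chi_jd_j^l$. Both sides scale by $c_l^2$ under the normalization of Appendix A.2, so we may take $\sigma_l=\tanh$.

Drop the indices and put $G=\sum_i\min\{y_i^2,y_i^4\}$. By (C.1), $d\ge\sum_i|y_i||r_i|\ge G/5$. Split $y=y'+y''$, where $y'$ holds the entries of magnitude at most one. Then

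$$
\|y'\|_4\le G^{1/4},\qquad\|y''\|_2\le G^{1/2},\qquad\|r\|_{4/3}\le G^{3/4},\qquad\|r\|_2\le G^{1/2}.
$$

The projection $Q$ acts on each feature separately, so $\|Qy'\|_4\le\chi\|y'\|_4$. By Hölder's inequality,

$$
\phi=-2\langle Qy,r\rangle+\|Qr\|^2\le2(\chi+1)G+G\le5\chi G\le25\chi d .
$$

**2. A decreasing energy.** Take $w_0=w_1=1$ and $w_{j+1}=w_j(1+1/(25\chi_j))$ for $j\ge1$. By the claim and (B.3), $E_w(x^l)$ is nonincreasing in $l$. Hence $w_k\|x_k^L\|^2\le\Gamma^2$, which is the first statement.

**3. Complete complexes.** On the unweighted complete SC, $L_{j,\mathrm d}+L_{j,\mathrm u}=N_0I$ for $1\le j<K$. Indeed, the diagonal entries sum to $(j+1)+(N_0-j-1)$, and the off-diagonal entries cancel. Since $L_{j,\mathrm d}L_{j,\mathrm u}=0$, we get $Q_j=L_{j,\mathrm u}/N_0$.

A $j$-simplex has fewer than $N_0$ cofaces, and each coface has $j+2$ faces. Thus $\|Q_j\|_{\ell_\infty\to\ell_\infty}\le j+2$. The Riesz–Thorin inequality

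$$
\|Q_j\|_{\ell_4\to\ell_4}^2\le\|Q_j\|_{\ell_2\to\ell_2}\,\|Q_j\|_{\ell_\infty\to\ell_\infty}
$$

then gives $\chi_j\le\sqrt{j+2}$. Therefore

$$
\ln w_k\ge\sum_{j=1}^{k-1}\frac1{26\sqrt{j+2}}\ge\frac{\sqrt{k+2}-\sqrt3}{13},
$$

and $\|x_k^L\|\le\Gamma w_k^{-1/2}\le2\Gamma e^{-\sqrt k/26}$. ∎
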